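\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pro}{\textsc{Pro}}
\newcommand{\opp}{\textsc{Opp}}
\newcommand{\Vuls}{\textsc{Vuls}}
\newcommand{\Conc}{\textsc{Conc}}
\newcommand{\vuls}{\mathit{vuls}}
\newcommand{\res}{\mathit{res}}
\newcommand{\prem}{\mathit{prem}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dneg}{{\sim}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Argument Games for Cyclic Multi-Context Systems in Conflict Resolution based Argumentation, with Tight Communication Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflict resolution based argumentation is a semantics for propositional defeasible logic programs. Frt\'us gave skeptical and credulous argument games for its complete semantics, adapted them to acyclic multi-context systems, and left cyclic systems open. We show that those contextual games are unsound already in the acyclic case, and we give games that are sound and complete for all systems. For an interface of $k$ literals and unrestricted local computation, the contexts can verify a successful game from $O(2^k\log k)$ shared bits in the skeptical case and $O(2^k/\sqrt k)$ in the credulous case. Both bounds drop to $O(k\log k)$ for a class of cyclic systems that we call feedback-free, and to $O(k)$ for acyclic systems. In the worst case no sound and complete method improves any of these bounds by more than a constant factor. Deciding entailment deterministically in arbitrary systems takes $\Theta(2^k\log k)$ bits in the skeptical case and $2^{\Theta(2^k/\sqrt k)}$ bits in the credulous case.
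\end{abstract}

\section{Introduction}

Argumentation explains a non-monotonic conclusion by a dispute in which every objection to it is answered. When knowledge is written in Defeasible Logic Programming (DeLP), arguments are built from strict rules, defeasible rules and default literals. In the semantics of Bal\'a\v{z} et al.~\cite{Balaz2013}, a conflict between two arguments is settled by giving up one defeasible rule or default literal used in them.

Our starting point is the proof theory of Frt\'us \cite{Frtus2014}, who gave sound and complete skeptical and credulous games for this semantics. He then divided a program among several contexts and asked for games that preserve the semantics of the undivided program, keep the structure of arguments private, and communicate as little as possible. His contextual games are restricted to acyclic systems, and the general case was left open.

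The main contribution of this paper is a pair of games that are sound and complete for \emph{every} multi-context system of this formalism (Propositions~\ref{pro:sk} and~\ref{pro:cr}). For one context they reduce to the games of \cite{Frtus2014}. They are needed for acyclic systems as well, since the contextual games of \cite{Frtus2014} can prove a literal that is not entailed (Example~\ref{ex:unsound}).

We also determine how much communication a proof needs. Let $k$ be the number of literals shared between contexts, including the literal to be proved. The table gives the worst-case number of bits that the contexts must share in order to verify a proof. Local programs may have any size, and local computation is free.
\begin{center}
\begin{tabular}{l|cc}
systems & skeptical & credulous\\ \hline
acyclic & $\Theta(k)$ & $\Theta(k)$\\
feedback-free (Definition~\ref{def:ff}) & $\Theta(k\log k)$ & $\Theta(k\log k)$\\
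all & $\Theta(2^k\log k)$ & $\Theta(2^k/\sqrt k)$
\end{tabular}
\end{center}
Our games attain the upper bounds for any number of contexts. The lower bounds hold for every sound and complete method, already for two contexts. If no proof is supplied, deciding entailment in arbitrary systems takes $\Theta(2^k\log k)$ bits in the skeptical case and $2^{\Theta(2^k/\sqrt k)}$ bits in the credulous case.

We first recall argumentation frameworks, DeLP and the declarative semantics. Then we define multi-context systems and develop the two games. The last technical section deals with communication.

\section{Preliminaries}

\subsection{Argumentation Framework}

An \emph{abstract argumentation framework} \cite{Dung1995} is a set with a binary \emph{attack} relation. A subset $E$ attacks whatever one of its members attacks. It is \emph{attack-free} if it attacks none of its members, and it \emph{defends} $x$ if it attacks every attacker of $x$. A \emph{complete extension} is an attack-free set consisting of exactly the elements it defends.

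\subsection{Defeasible Logic Program}

We work over a finite set of atoms. A \emph{classical literal} has the form $p$ or $\neg p$ for an atom $p$, and a \emph{default literal} has the form $\dneg L$ for a classical literal $L$. We identify $\neg\neg p$ with $p$. A \emph{program} $P$ is a finite set of \emph{strict rules} $L_1,\dots,L_m\to L$ and \emph{defeasible rules} $L_1,\dots,L_m\Rightarrow L$, where $m\ge0$, the $L_j$ are literals of either kind, and $L$ is classical. A set written in the body of a rule stands for the list of its members.

\section{Conflict Resolution based Semantics}

The definitions of this section come from \cite{Balaz2013,Frtus2014}. A \emph{vulnerability} is a defeasible rule of $P$ or a default literal. The set of all vulnerabilities is $\V$.

\begin{definition}[Argument]
For a default literal $L$, the \emph{default argument} $[L]$ is an argument for $L$ whose only vulnerability is $L$. If $A_1,\dots,A_m$ are arguments for the body literals of a rule with head $L$, then $[A_1,\dots,A_m\rightsquigarrow L]$ is a \emph{deductive argument} for $L$, where $\rightsquigarrow$ is the arrow of the rule. Its vulnerabilities are those of the $A_j$, together with the rule if it is defeasible. We write $\Conc(A)$ for the conclusion of $A$ and $\Vuls(A)$ for its set of vulnerabilities.
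\end{definition}

\begin{definition}[Conflict Resolution]
A \emph{conflict} consists of a deductive argument for some $L$ and either a deductive argument for $\neg L$ (a \emph{rebutting} conflict) or the argument $[\dneg L]$ (an \emph{undercutting} conflict). A \emph{conflict resolution} is a conflict $\{A,B\}$ together with a vulnerability $v$ of one of its arguments. We write it as $R=(A,B,v)$, with the order fixed so that $v\in\Vuls(A)$, and put
\[
\res(R)=v,\qquad \vuls(R)=(\Vuls(A)\setminus\{v\})\cup\Vuls(B).
\]
A \emph{strategy} $\sigma$ is a set of conflict resolutions. It is \emph{total} if it resolves every conflict.
\end{definition}

A conflict resolution $R$ attacks the vulnerability $\res(R)$. It attacks a conflict resolution $R'$ iff $\res(R)\in\vuls(R')$; this is the form of the attack relation given in \cite[Proposition~1]{Frtus2014}. Thus $\sigma$ is an argumentation framework.

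\begin{definition}[Entailment]
The \emph{output} of a complete extension $E$ of $\sigma$ consists of the conclusions of those arguments all of whose vulnerabilities are defended by $E$. We write $P\models_{sk}L$ (resp.\ $P\models_{cr}L$) if $L$ is in the output of every (resp.\ some) complete extension.
\end{definition}

It is convenient to work with sets of vulnerabilities, in the manner of assumption-based argumentation \cite{Bondarenko1997} and of the alternating fixpoint \cite{VanGelder1993}. For $X\subseteq\V$ put
\begin{align*}
\Cn(X)&=\{\Conc(A)\mid \Vuls(A)\subseteq X\}, & \Gamma(X)&=\V\setminus D(X),\\
D(X)&=\{\res(R)\mid R\in\sigma,\ \vuls(R)\subseteq X\}, & \Phi(X)&=\Gamma(\Gamma(X)).
\end{align*}
The map $\Gamma$ is antitone, so $\Phi$ is monotone. Call $X$ \emph{admissible} if $X\subseteq\Gamma(X)\cap\Phi(X)$, and \emph{complete} if moreover $X=\Phi(X)$. The sets $X_0=\emptyset$, $X_{t+1}=\Phi(X_t)$ increase to the least fixed point of $\Phi$, which we denote by $G$.

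\begin{lemma}\label{lem:sem}
Every admissible set is contained in a complete set, every $X_t$ is admissible, and $G$ is complete. Moreover, $P\models_{sk}L$ iff $L\in\Cn(G)$, and $P\models_{cr}L$ iff $L\in\Cn(X)$ for some complete $X$.
\end{lemma}

\begin{proof}
If $X$ is admissible, then $\Phi(X)\subseteq\Phi(\Phi(X))$ and $\Phi(X)\subseteq\Phi(\Gamma(X))=\Gamma(\Phi(X))$. So $\Phi(X)$ is an admissible superset of $X$. Iterating proves the first sentence.

For $E\subseteq\sigma$, the set of vulnerabilities defended by $E$ is $\mathit{In}(E)=\Gamma(\V\setminus\res(E))$. Put $\sigma[X]=\{R\in\sigma\mid\vuls(R)\subseteq X\}$. Then $E$ defends exactly the conflict resolutions in $\sigma[\mathit{In}(E)]$, and $\mathit{In}(\sigma[X])=\Phi(X)$.

Let $E$ be a complete extension and $X=\mathit{In}(E)$. Then $E=\sigma[X]$, so $X=\Phi(X)$. If $v\in X\cap D(X)$, then a member of $E$ attacks $v$ and is attacked by $E$, which is impossible. Hence $X$ is complete. Conversely, let $X$ be complete and $E=\sigma[X]$. Then $\mathit{In}(E)=X$, so $E$ defends exactly its members. It is attack-free because $\res(E)=D(X)$ is disjoint from $X$. Thus the outputs are the sets $\Cn(X)$ with $X$ complete, and $\Cn(G)$ is the least of them.
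\end{proof}

\section{Contextual DeLP}

We now divide a program among agents with disjoint vocabularies. Distributed defeasible reasoning has been studied in \cite{Thimm2008,Bikakis2010}. Procedures that cope with cycles between agents are known for equilibria of heterogeneous multi-context systems \cite{DaoTran2015} and for the well-founded semantics of distributed autoepistemic logic \cite{Ambrossio2019}. These works concern other semantics. We know of no earlier treatment of cyclic systems, and no communication lower bounds, for the conflict resolution based semantics.

\begin{definition}[Multi-Context System]
A \emph{multi-context system} consists of contexts $C_i=(V_i,P_i,\sigma_i)$, $1\le i\le n$, where the sets $V_i$ partition the atoms. A literal \emph{belongs to} $C_i$ if its atom is in $V_i$. The heads of the rules in $P_i$ belong to $C_i$. Body literals of $P_i$ that belong to another context are \emph{foreign} to $C_i$.

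A \emph{contextual argument} $A$ of $C_i$ has a conclusion belonging to $C_i$. It is built from rules of $P_i$, default literals belonging to $C_i$, and leaves $[L]$ with $L$ foreign. Foreign leaves contribute nothing to $\Vuls(A)$, and $F(A)$ is the set of their literals. The strategy $\sigma_i$ consists of conflict resolutions between contextual arguments of $C_i$.
\end{definition}

The vulnerabilities of $P=\bigcup_iP_i$ are partitioned into sets $\V_i$, where $\V_i$ holds the defeasible rules and default literals of $C_i$.

In \cite{Frtus2014} the strategy of $P$ is the union of the $\sigma_i$, and the correspondence between ordinary and contextual arguments is explained by an example. We make it precise as follows. A context cannot see which argument supports a foreign literal, so its conflict resolutions apply to all of them.

\begin{definition}[Expansion]
An \emph{expansion} of a contextual argument is obtained by replacing each foreign leaf $[L]$ by an argument of $P$ for $L$. The strategy $\sigma$ of $P$ consists of all $(A',B',v)$ such that $A'$ and $B'$ are expansions of $A$ and $B$ for some $(A,B,v)\in\bigcup_i\sigma_i$. Entailment in the system means entailment from $P$ under $\sigma$.
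\end{definition}

Every argument of $P$ is an expansion of its \emph{contextual version}, obtained by cutting off the maximal subarguments whose conclusions belong to other contexts. The set $\sigma$ may be infinite. This is harmless: by Lemma~\ref{lem:sem}, only the finitely many pairs $(\res(R),\vuls(R))$ matter.

From the definition of $\vuls$, a vulnerability $v\in\V_i$ lies in $D(X)$ iff some $(A,B,v)\in\sigma_i$ satisfies
\begin{equation}\label{eq:D}
\begin{gathered}
(\Vuls(A)\setminus\{v\})\cup\Vuls(B)\subseteq X,\\
F(B)\subseteq\Cn(X),\qquad F(A)\subseteq\Cn(X\cup\{v\}).
\end{gathered}
\end{equation}
The last condition lets the consequences of $v$ leave $C_i$ and come back. We single out the systems where this does not happen.

\begin{definition}[Acyclic and Feedback-Free Systems]\label{def:ff}
A system is \emph{acyclic} if its contexts can be ordered so that every foreign literal belongs to an earlier context. It is \emph{feedback-free} if, for each $(A,B,v)\in\bigcup_i\sigma_i$, no argument of $P$ for a literal in $F(A)$ has $v$ as a vulnerability.
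\end{definition}

Acyclic systems are feedback-free. So are all systems, cyclic or not, in which every conflict resolution $(A,B,v)$ has $F(A)=\emptyset$.

In the contextual games of \cite{Frtus2014}, each foreign literal is tested by a separate game, and a move of the opponent is discarded when one of its tests fails. But a literal that is not proved need not be refuted.

\begin{example}\label{ex:unsound}
Let $P_1=\{\Rightarrow a;\ b\Rightarrow\neg a\}$ and $P_2=\{\dneg b\to b\}$. Let $R_1$ resolve the conflict between $a$ and $\neg a$ against the rule $\Rightarrow a$, and let $R_2$ resolve the conflict between $b$ and $\dneg b$ against $\dneg b$. The system is acyclic, and every contextual argument has exactly one expansion. After expansion, $R_2$ attacks itself and $R_1$, and there are no other attacks between them. The only complete extension is $\emptyset$, which does not defend $\Rightarrow a$. So $a$ is entailed neither skeptically nor credulously.

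In the contextual games of \cite{Frtus2014} for $a$, the only move of the opponent is $R_1$, with the query $b$. No game for $b$ is successful, so the proponent wins. Thus both parts of \cite[Proposition~5]{Frtus2014} fail.
\end{example}

\section{Procedural Semantics}

Fix a system and a \emph{goal} literal $g$. An \emph{interface} is a set $I$ of literals that contains $g$ and all foreign literals, divided into the sets $I_i$ of its literals belonging to $C_i$. Put $k=|I|$. The interface and the goal are known to all contexts.

Inside a context we keep the dialogue rules of \cite{Frtus2014}, which go back to \cite{Prakken1997,Modgil2009}. Between contexts we make three changes. Queries may carry hypotheses, a query of the opponent has to be refuted in a game of its own, and all games refer to one common list of claims.

\begin{definition}[Query and Answer]
A \emph{query} is an expression $S\vdash L$ with $L\in I$, where either $S=\emptyset$, or $\emptyset\ne S\subseteq I_i$ and $L\notin I_i$ for some $i$. It is \emph{addressed} to the context to which $L$ belongs. If the \emph{hypothesis} $S$ is empty, the query is \emph{plain} and is written $\vdash L$. For a contextual argument $A$ put
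\[
\prem(A,S)=\Vuls(A)\cup\{S\vdash L'\mid L'\in F(A)\setminus S\}.
\]
An \emph{answer} to $S\vdash L$ is a set $\prem(A,S)$ with $\Conc(A)=L$. If $\emptyset\neq S\subseteq I_i$, we also require $F(A)\cap I_i\subseteq S$.
\end{definition}

So a query with a nonempty hypothesis $S\subseteq I_i$ asks whether the contexts other than $C_i$ can derive $L$ from $S$. With such queries, $C_i$ can follow the consequences of a vulnerability through the system without naming it.

\begin{definition}[Objection]
Let $(A,B,v)\in\sigma_i$. Let $A_0,\dots,A_r$, $r\ge0$, be contextual arguments of $C_i$ such that $A_r=A$ and the conclusions of $A_0,\dots,A_{r-1}$ are distinct members of $I_i$. Put $S_j=\{\Conc(A_0),\dots,\Conc(A_{j-1})\}$. Then
\[
\prem(B,\emptyset)\ \cup\ \bigcup_{j=0}^{r}\bigl(\prem(A_j,S_j)\setminus\{v\}\bigr)
\]
is an \emph{objection} to $v$. It is \emph{plain} if $r=0$.
\end{definition}

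There are finitely many answers and objections. Those formed in $C_i$ depend only on $C_i$ and the interface, and consist of queries and members of $\V_i$.

\begin{example}\label{ex:feedback}
Let $P_1=\{\Rightarrow p;\ p\to x;\ p,z\Rightarrow f;\ \to\neg f\}$ and $P_2=\{x\Rightarrow z\}$. Resolve the conflict between $f$ and $\neg f$ against $\Rightarrow p$. This rule is defeated because it would lead through $z$ to $f$, although $z$ is not entailed. The objection that expresses this consists of the rule $p,z\Rightarrow f$ and the query $\{x\}\vdash z$.
\end{example}

For $X\subseteq\V$, build a set $X^*$ in rounds. Start from $X$, and in each round add every query that has an answer contained in the set built so far. The \emph{depth} $d_X(q)$ is the round in which $q$ is added, or $\infty$ if it is never added.

An answer to $S\vdash L$ contains only queries with hypothesis $S$. Hence a finite depth is at most the number of queries with that hypothesis, and so at most $k$. By induction on rounds, $d_X(S\vdash L)$ does not increase when $X$ grows, or when a nonempty $S$ grows inside $I_i$.

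\begin{lemma}\label{lem:query}
Let $X\subseteq\V$.
\begin{enumerate}
\item For $L\in I$, the query $\vdash L$ is in $X^*$ iff $L\in\Cn(X)$.
\item A vulnerability $v$ is in $D(X)$ iff some objection to $v$ is contained in $X^*$. In a feedback-free system this objection can be chosen plain.
\item Let $U$ be a set of queries. If every answer to a query in $U$ meets $U$ or is not contained in $X^*$, then $U\cap X^*=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substituting arguments for foreign leaves shows, by induction on depth, that for all $Z\supseteq X$
\begin{equation}\label{eq:cut}
(S\vdash L)\in X^*\ \text{ and }\ S\subseteq\Cn(Z)\quad\text{imply}\quad L\in\Cn(Z).
\end{equation}

(1) One direction is \eqref{eq:cut}. For the other, use induction on the size of an argument for $L$ with vulnerabilities in $X$. The foreign leaves of its contextual version $A$ have smaller such arguments, so $\prem(A,\emptyset)\subseteq X^*$.

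(2) Let $v\in\V_i$ and $Z=X\cup\{v\}$. Suppose that an objection to $v$ is contained in $X^*$. By induction on $j$, using \eqref{eq:cut}, the sets $S_j$ and $F(A_j)$ are contained in $\Cn(Z)$, and $\Conc(A_j)\in\Cn(Z)$. Also $F(B)\subseteq\Cn(X)$ by part 1. So \eqref{eq:D} holds and $v\in D(X)$.

Conversely, let $(A,B,v)\in\sigma_i$ satisfy \eqref{eq:D}. By part 1, $\prem(B,\emptyset)\subseteq X^*$. If the system is feedback-free, then $F(A)\subseteq\Cn(X)$, and the plain objection is contained in $X^*$.

In general, take a maximal sequence $A_0,\dots,A_{r-1}$ of contextual arguments with distinct conclusions in $I_i$ such that $\prem(A_j,S_j)\setminus\{v\}\subseteq X^*$ for all $j<r$. Let $S=S_r$. We claim that every $L\in I\cap\Cn(Z)$ satisfies
\[
L\in S\ \text{ if } L\in I_i,\qquad (S\vdash L)\in X^*\ \text{ if } L\notin I_i.
\]
Use induction on the size of an argument for $L$ with vulnerabilities in $Z$. Let $A'$ be its contextual version. The claim holds for the literals in $F(A')$.
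\begin{itemize}
\item If $L\in I_i$, then $F(A')$ is disjoint from $I_i$, so $\prem(A',S)\setminus\{v\}\subseteq X^*$. Maximality of the sequence gives $L\in S$.
\item If $L\notin I_i$, then $v\notin\Vuls(A')$, so $\Vuls(A')\subseteq X$. Also $F(A')\cap I_i\subseteq S$. Hence $\prem(A',S)$ is an answer to $S\vdash L$ contained in $X^*$.
\end{itemize}
The claim, applied to $F(A)$, gives $\prem(A,S)\setminus\{v\}\subseteq X^*$. Putting $A_r=A$ completes the objection.

(3) A query of least depth in $U\cap X^*$ would have an answer that is contained in $X^*$ and avoids $U$.
\end{proof}

The proponent $\pro$ may claim that a query is justified or that it is refuted. She has to uphold each claim against the opponent $\opp$.

\begin{definition}[Ledger]
A \emph{claim} is $+q$ or $-q$, where $q$ is a query. A \emph{ledger} is a set $\Lambda$ of claims, at most one for each query, with a \emph{rank} function $\rho\colon\Lambda\to\mathbb N$.
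\end{definition}

The signs resemble the proof tags of defeasible logic \cite{Governatori2004}. The ranks play the role of level mappings for logic programs \cite{Hitzler2005}, and negative claims of equal rank that of an unfounded set \cite{VanGelder1991}.

\begin{definition}[Move]
A \emph{move} of $C_i$ is a triple $(pl,x,W)$ with $pl\in\{\pro,\opp\}$, where either $x$ is a query addressed to $C_i$ and $W$ is an answer to it, or $x\in\V_i$ and $W$ is an objection to it. The move \emph{contains} the members of $W$. If $x$ is a vulnerability, the move \emph{attacks} every move that contains $x$.
\end{definition}

The two games differ in which moves are \emph{permitted} and which claims are \emph{available} below the roots. These notions are fixed in the subsections that follow.

\begin{definition}[Local Game]
Let $c\in\Lambda$ be a claim about a query $q$ addressed to $C_i$. A \emph{local game} for $c$ is a finite forest of permitted moves of $C_i$ such that:
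\begin{itemize}
\item if $c=+q$, there is one root, of the form $(\pro,q,W)$;
\item if $c=-q$, the roots are all moves of the form $(\opp,q,W)$;
\item the children of a $\pro$ move are all permitted $\opp$ moves attacking it;
\item an $\opp$ move has at most one child, a $\pro$ move attacking it.
\end{itemize}
A claim $c'\in\Lambda$ is \emph{available at a root} if $\rho(c')<\rho(c)$, or if $c'$ is negative and $\rho(c')=\rho(c)$. The proponent \emph{wins} the local game if
\begin{itemize}
\item for every query $q'$ in a $\pro$ move, $+q'$ is available at that move, and
\item every $\opp$ leaf contains a query $q'$ such that $-q'$ is available at that leaf.
\end{itemize}
\end{definition}

\begin{definition}[Contextual Game]
A \emph{contextual game} for $g$ is a ledger containing $+(\vdash g)$, with one local game for each claim. It is \emph{successful} if $\pro$ wins all local games and no $\pro$ move attacks a $\pro$ move, whether in the same local game or in another.
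\end{definition}

A move can attack only moves of its own context. So each context can check its part of a game, including the last condition, from the ledger alone. The ledger mentions no rules and no arguments.

The \emph{plain} version of a game omits all queries and objections that are not plain. For a single context and $I=\{g\}$, the plain games are those of \cite{Frtus2014}, with a conflict resolution $R$ recorded by $\res(R)$ and $\vuls(R)$.

\subsection{Argument Game for Skeptical Complete Semantics}

A skeptical defense must not be circular, either inside a context or across contexts.

\begin{definition}[Skeptical Game]
In a \emph{skeptical} game every move is permitted, except that $\pro$ may not repeat a move on a branch. Below the roots of the local game for $c$, the available claims are those of rank less than $\rho(c)$.
\end{definition}

\begin{proposition}\label{pro:sk}
In every multi-context system, $P\models_{sk}g$ iff there is a successful skeptical game for $g$. In a feedback-free system the same holds for the plain game.
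\end{proposition}

\begin{proof}
By Lemma~\ref{lem:query}, the following proof applies to both versions. Put $H=\Gamma(G)$, so that $G\subseteq H$ and $G=\Gamma(H)$.

\emph{Soundness.} We show by induction on rank that $+q\in\Lambda$ implies $q\in G^*$ and that $-q\in\Lambda$ implies $q\notin H^*$. Assume this for ranks below $r$, and take the local game for a claim of rank $r$. Working up from the leaves, we show that $W\subseteq G^*$ in every $\pro$ move, and $W\not\subseteq H^*$ in every $\opp$ move that is not a childless root.

If an $\opp$ move has a child, the child is an objection contained in $G^*$ to some $v\in W$. Then $v\in D(G)$, so $v\notin H$. An $\opp$ leaf below the roots contains a query with a negative claim of lower rank, and this query is outside $H^*$. In a $\pro$ move, the queries have positive claims of lower rank, so they lie in $G^*$. For a vulnerability $v$ in it, every objection to $v$ appears in a child and so is not contained in $H^*$. Hence $v\in\Gamma(H)=G$.

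For a positive claim $+q$ of rank $r$, the root now gives $q\in G^*$. Let $U$ be the set of queries with negative claims of rank $r$. Every answer to a query in $U$ appears in a root, so it is not contained in $H^*$ or it meets $U$. By Lemma~\ref{lem:query}(3), $U\cap H^*=\emptyset$. This completes the induction. In particular $g\in\Cn(G)$.

\emph{Completeness.} Let $g\in\Cn(G)$. The sets $Y_t=\Gamma(X_t)$ decrease to $H$. Enter $+q$ for each query $q\in G^*$ and $-q$ for each query $q\notin H^*$, with ranks
\begin{align*}
\rho(+q)&=2t(k+1)+d_{X_t}(q) &&\text{for the least $t$ with $q\in X_t^*$},\\
\rho(-q)&=(2t+1)(k+1) &&\text{for the least $t$ with $q\notin Y_t^*$}.
\end{align*}
The proponent will play only sets $W\subseteq G^*$. The \emph{level} of such a move is the least $s$ with $W\subseteq X_s^*$.

An $\opp$ move with $W\not\subseteq Y_s^*$ can be \emph{handled at stage $s$} as follows. If it contains a query outside $Y_s^*$, it stays a leaf, and the negative claim it uses has rank at most $(2s+1)(k+1)$. Otherwise it contains some $v\in D(X_s)$, and $\pro$ replies with an objection to $v$ of level at most $s$. The positive claims used by the reply have rank less than $(2s+1)(k+1)$.

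A $\pro$ move of level $0$ contains no vulnerability and has no children. The vulnerabilities in a move of level $s>0$ lie in $\Gamma(Y_{s-1})$. So none of its children is contained in $Y_{s-1}^*$, and we handle them at stage $s-1$. Levels decrease along a branch, hence the forest is finite and $\pro$ never repeats a move.

For a claim $+q$, with $t$ as above, $\pro$ opens with an answer contained in $X_t^*$ whose queries have smaller $X_t$-depth than $q$. Their claims have smaller rank. The claims used below the root have rank at most $(2t-1)(k+1)$. For a claim $-q$, no answer to $q$ is contained in $Y_t^*$, and we handle the roots at stage $t$. The roots use negative claims of rank at most $\rho(-q)$, and all other moves use claims of smaller rank. Thus $\pro$ wins every local game. Her moves contain only vulnerabilities in $G$ and object only to vulnerabilities in $D(G)$, so none of them attacks one of them.
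\end{proof}

\subsection{Argument Game for Credulous Complete Semantics}

A credulous defense may be circular. Ranks are still needed at the roots, so that a literal is not derived from itself.

\begin{definition}[Credulous Game]
In a \emph{credulous} game every move is permitted, except that $\opp$ may not repeat a move on a branch. Below the roots, all claims in the ledger are available.
\end{definition}

\begin{proposition}\label{pro:cr}
In every multi-context system, $P\models_{cr}g$ iff there is a successful credulous game for $g$. In a feedback-free system the same holds for the plain game.
\end{proposition}

\begin{proof}
Again one proof covers both versions.

\emph{Soundness.} Let $X$ be the set of vulnerabilities contained in $\pro$ moves. Let $O$ be the set of vulnerabilities to which $\pro$ objects, and put $Y=\V\setminus O$. Since the game is successful, $X\subseteq Y$. The condition at the roots gives, by induction on rank, that $q\in X^*$ for every $+q\in\Lambda$. So $W\subseteq X^*$ in every $\pro$ move. Therefore $O\subseteq D(X)$, that is, $\Gamma(X)\subseteq Y$.

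Let $U$ be the set of all queries with negative claims. Every $\opp$ move contains a member of $O\cup U$. Applied to the roots, this gives $U\cap Y^*=\emptyset$ by Lemma~\ref{lem:query}(3). Hence $W\not\subseteq Y^*$ in every $\opp$ move. Every objection to a vulnerability $v\in X$ is played by $\opp$, either as a child of a move containing $v$ or earlier on its branch. Thus $X\subseteq\Gamma(Y)$. As $Y$ contains both $X$ and $\Gamma(X)$, we get
\[
X\subseteq\Gamma(Y)\subseteq\Gamma(X)\cap\Phi(X).
\]
So $X$ is admissible and $g\in\Cn(X)$, and Lemma~\ref{lem:sem} applies.

\emph{Completeness.} Let $X$ be complete with $g\in\Cn(X)$, and put $Y=\Gamma(X)\supseteq X$. Enter $+q$ with rank $d_X(q)$ for each query $q\in X^*$, and $-q$ with rank $0$ for each query $q\notin Y^*$.

The proponent plays only sets contained in $X^*$. For $+q$ she opens with an answer whose queries have smaller depth than $q$. No answer to a query outside $Y^*$ is contained in $Y^*$. Since $X=\Gamma(Y)$, no objection to a member of $X$ is contained in $Y^*$ either. So every $\opp$ move contains a query outside $Y^*$ or a vulnerability $v\in D(X)$. In the first case it stays a leaf. In the second, $\pro$ replies with an objection to $v$ contained in $X^*$. The forests are finite because $\opp$ cannot repeat a move, and $\pro$ wins them. No $\pro$ move attacks a $\pro$ move, because $X\cap D(X)=\emptyset$.
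\end{proof}

\begin{example}
The following system led to the acyclicity restriction in \cite{Frtus2014}. Let $P_1=\{\Rightarrow a;\ b\Rightarrow\neg a\}$ and $P_2=\{\Rightarrow b;\ a\Rightarrow\neg b\}$, with the rebutting conflicts resolved against $\Rightarrow a$ and $\Rightarrow b$. The system is cyclic and feedback-free. For the ledger $\{+(\vdash a),\,-(\vdash b)\}$, each plain local game has one branch:
\begin{align*}
C_1:&\quad(\pro,\ \vdash a,\ \{\Rightarrow a\}),\quad(\opp,\ \Rightarrow a,\ \{b\Rightarrow\neg a,\ \vdash b\});\\
C_2:&\quad(\opp,\ \vdash b,\ \{\Rightarrow b\}),\quad(\pro,\ \Rightarrow b,\ \{a\Rightarrow\neg b,\ \vdash a\}).
\end{align*}
This is a successful credulous game for $a$. It fails as a skeptical game, since each claim would need a lower rank than the other.
\end{example}

\section{Communication Complexity}

We measure a proof by the information that the contexts must share in order to check it. This is nondeterministic communication complexity \cite{Kushilevitz1997}. Logarithms are binary, and all asymptotic bounds are for $k\to\infty$.

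\begin{definition}[Proof Method]
Fix a class of systems and one of the two entailment relations. A \emph{proof method} assigns to each interface and goal a finite set of \emph{messages}, and to each $i$ a test that sees only $C_i$ and a message. A system in the class must entail the goal iff some message passes all tests. The \emph{cost} is the logarithm of the number of messages, maximized over interfaces of size $k$.
\end{definition}

Any sound and complete game in which each context checks its own part is a proof method: the message is the record of everything exchanged in a successful game. In our games the message is a ledger containing $+(\vdash g)$. A context tests whether it can supply its part of a successful game.

\subsection{Upper Bounds}

Soundness holds for every ledger, so we only have to count the ledgers needed for completeness.

Number the contexts so that $|I_1|$ is largest, and put $\delta=k-|I_1|$. Call a query, or a claim about it, \emph{heavy} if its hypothesis is a nonempty subset of $I_1$, and \emph{light} otherwise. There are at most $\delta2^{k-\delta}$ heavy queries, and their finite depths are at most $\delta$. Since $|I_i|\le k/2$ for $i\geq2$, the number $\ell$ of light queries satisfies
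\begin{equation}\label{eq:light}
\ell\le k\Bigl(1+\sum_{i\ge2}(2^{|I_i|}-1)\Bigr)\le\min\{k2^\delta,\ k^22^{k/2}\}.
\end{equation}
Heavy queries are addressed to contexts other than $C_1$, and the objections formed in those contexts contain no heavy queries.

\begin{proposition}\label{pro:upper}
For any number of contexts, the games give proof methods of the following costs:
\begin{enumerate}
\item $O(k)$ for both entailments in acyclic systems;
\item $O(k\log k)$ for both entailments in feedback-free systems;
\item $O(2^k\log k)$ for skeptical entailment in all systems;
\item $O(2^k/\sqrt k)$ for credulous entailment in all systems.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Use the plain games. Rank each claim by the position, in an acyclic order, of the context it is addressed to. Then all rank conditions hold automatically. So ranks need not be sent or tested, and $3^k$ messages suffice.

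(2) Use the plain games. There are $k$ queries and only the order of the ranks matters, so $(2k+1)^k$ ledgers suffice.

(3) We compress the ranks of a successful game. For $c\in\Lambda$, let $\lambda(c)$ be the number of light claims of rank at most $\rho(c)$. If $c$ is heavy, let $\mu(c)$ be the number of claims with the same hypothesis as $c$ and rank at most $\rho(c)$, so that $1\le\mu(c)\le k$. If $c$ is light, let $\mu(c)=0$. Put
\[
\rho'(c)=(k+1)\lambda(c)+\mu(c).
\]
Suppose that the local game for $c$ uses $c'$. If $\rho(c')=\rho(c)$, then $c'$ is used at a root. The two claims then have the same hypothesis, and $\rho'(c')=\rho'(c)$. Now let $\rho(c')<\rho(c)$. If $c$ is light, then $\lambda(c')<\lambda(c)$. If $c$ is heavy, then $c'$ is light or has the same hypothesis as $c$, so $\lambda(c')\le\lambda(c)$ and $\mu(c')<\mu(c)$. In both cases $\rho'(c')<\rho'(c)$.

So the game is still successful under $\rho'$, whose values are less than $(k+1)(\ell+1)$. By \eqref{eq:light}, the entry for one query takes $O(\delta+\log k)$ bits. The whole ledger takes
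\[
\bigl(\delta2^{k-\delta}+k^22^{k/2}\bigr)\cdot O(\delta+\log k)=O(2^k\log k)
\]
bits.

(4) Take the ledger from the completeness proof of Proposition~\ref{pro:cr}. Its light part takes $O(\ell\log k)$ bits, which is $O(2^k/\sqrt k)$ by \eqref{eq:light}. Its heavy part is determined by the $\delta(\delta+1)$ families
\[
\{S\mid d_X(S\vdash L)\le r\},\qquad\{S\mid (S\vdash L)\in Y^*\},
\]
where $L\in I\setminus I_1$, $1\le r\le\delta$, and $S$ ranges over the nonempty subsets of $I_1$. These families are upward closed. By Hansel's theorem \cite{Hansel1966}, an $m$-element set has at most $3^{\binom m{\lfloor m/2\rfloor}}$ upward closed families of subsets. So the heavy part takes $O(\delta(\delta+1)2^{k-\delta}/\sqrt{k-\delta})$ bits. This is $O(2^k/\sqrt k)$, because $k\le(k-\delta)(\delta+1)$.
\end{proof}

\subsection{Lower Bounds}

The pattern of Example~\ref{ex:feedback} lets a context find out what would follow from a set of its atoms without asserting them.

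\begin{definition}[Probe]
Let $S$ be a set of atoms of one context and $z$ an atom of another. The \emph{probe} $\alpha=(S,z)$ consists of the following rules of the first context, where $p$ and $f$ are fresh atoms:
\[
\Rightarrow p,\qquad p\to\neg p,\qquad p\to x\ \ (x\in S),\qquad p,z\Rightarrow f,\qquad\to\neg f.
\]
We write $v_\alpha$ for the rule $\Rightarrow p$ and $\ok(\alpha)$ for $\dneg p$. Outside the probe, $p$ and $f$ may occur only through the body literal $\ok(\alpha)$.

A system is \emph{standard} if its only rebutting conflicts are those on the atoms $p$ and $f$ of its probes, and its strategies are exactly as follows: the two rebutting conflicts of a probe $\alpha$ are resolved against $v_\alpha$, and every undercutting conflict $\{[\dneg L],B\}$ is resolved by $([\dneg L],B,\dneg L)$.
\end{definition}

The strategies of a standard system are total. A defeasible rule that is not of the form $v_\alpha$ is never attacked, so it lies in every complete set. A standard system without probes is feedback-free.

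\begin{lemma}\label{lem:probe}
Let $\alpha=(S,z)$ be a probe in a standard system, and let $X\subseteq\Gamma(X)$. Then $v_\alpha\notin X$, and $\ok(\alpha)\in\Phi(X)$ implies $z\in\Cn(X\cup\{v_\alpha\})$. If $X$ is complete, the converse implication holds too.
\end{lemma}

\begin{proof}
Both arguments of the conflict between $p$ and $\neg p$ use $v_\alpha$, so its resolution $R$ has $\vuls(R)=\{v_\alpha\}$. Thus $v_\alpha\in X$ would give $v_\alpha\in D(X)$, and therefore $v_\alpha\notin X$. The only argument for $p$ is $[\Rightarrow p]$. So $\ok(\alpha)\in\Phi(X)$ iff $v_\alpha\notin\Gamma(X)$, that is, iff $v_\alpha\in D(X)$. Only the conflict between $f$ and $\neg f$ can cause this. By \eqref{eq:D}, it does so iff the rule $p,z\Rightarrow f$ is in $X$ and $z\in\Cn(X\cup\{v_\alpha\})$. That rule is in every complete set.
\end{proof}

\begin{proposition}\label{pro:lower}
In each case of Proposition~\ref{pro:upper}, every proof method has cost at least a positive constant times the stated bound. This holds already for two contexts with finite total strategies, in which all rules with foreign literals are defeasible.
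\end{proposition}

\begin{proof}
We use fooling sets \cite{Kushilevitz1997}. We construct contexts $C_1^u$ and $C_2^u$, for $u$ in a set $\mathcal U$, over a common interface. Each system $(C_1^u,C_2^u)$ will entail $g$. For $u\ne w$, at least one of $(C_1^u,C_2^w)$ and $(C_1^w,C_2^u)$ will not. A message accepted for both $(C_1^u,C_2^u)$ and $(C_1^w,C_2^w)$ would be accepted for both mixed systems. Hence the cost is at least $\log|\mathcal U|$.

All systems below are standard, and each context has finitely many contextual arguments. The number $m$ is large. Values of $k$ that do not occur are reached by adding an unused atom to the interface.

\emph{(a) Acyclic systems.} Let $g$ belong to $C_1$ and $x_1,\dots,x_m$ to $C_2$. Let $\mathcal U$ consist of the $\lfloor m/2\rfloor$-element subsets of $\{x_1,\dots,x_m\}$. The context $C_1^u$ has the rule $u\Rightarrow g$, and $C_2^w$ has the rules $\Rightarrow x$ for $x\in w$. For every complete $X$, we have $g\in\Cn(X)$ iff $u=w$. Here $k=m+1$ and $\log|\mathcal U|=\Omega(k)$.

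\emph{(b) Feedback-free systems.} Let $g,x_1,\dots,x_m$ belong to $C_1$ and $y_1,\dots,y_m$ to $C_2$. Let $\mathcal U$ be the set of permutations of $\{1,\dots,m\}$. The rules, for $1\le r\le m$, are
\begin{align*}
C_1^u:&\quad y_{u(1)},\dots,y_{u(r-1)}\Rightarrow x_{u(r)};\qquad y_1,\dots,y_m\Rightarrow g;\\
C_2^w:&\quad x_{w(1)},\dots,x_{w(r)}\Rightarrow y_{w(r)}.
\end{align*}
If $u=w$, all atoms are derivable. If $u$ and $w$ first differ at $r$, then the set $\{x_{u(1)},\dots,x_{u(r)},y_{u(1)},\dots,y_{u(r-1)}\}$ is closed under the rules. So for every complete $X$, we have $g\in\Cn(X)$ iff $u=w$. Here $k=2m+1$ and $\log|\mathcal U|=\Omega(k\log k)$.

\emph{(c) Credulous entailment in all systems.} Let $g,x_1,\dots,x_m$ belong to $C_1$ and $z$ to $C_2$. Let $\mathcal M$ consist of the $\lfloor m/2\rfloor$-element subsets of $\{x_1,\dots,x_m\}$, and let $\mathcal U$ consist of the $\lfloor|\mathcal M|/2\rfloor$-element subsets of $\mathcal M$. The first context has the probes $\alpha_S=(S,z)$ for all $S\in\mathcal M$. The other rules are
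\[
C_1^u:\ \ \{\ok(\alpha_S)\mid S\in u\}\Rightarrow g;\qquad\quad C_2^w:\ \ S\Rightarrow z\quad(S\in w).
\]
Let $X$ be complete. By Lemma~\ref{lem:probe}, $X$ contains no rule $v_\alpha$. So the atoms $x_j$ in $\Cn(X\cup\{v_{\alpha_S}\})$ are exactly those of $S$. By the same lemma, $\ok(\alpha_S)\in X$ iff $S\in w$. Hence $g\in\Cn(X)$ iff $u=w$. Here $k=m+2$ and $\log|\mathcal U|=\Omega(2^k/\sqrt k)$.

\emph{(d) Skeptical entailment in all systems.} Let $x_1,\dots,x_m$ belong to $C_1$ and $y,z,g$ to $C_2$, so that $k=m+3$. Let $\mathcal U$ consist of the functions $u$ from subsets of $\{x_1,\dots,x_m\}$ to $\{1,\dots,m\}$ such that $S'\subseteq S$ implies $u(S')\ge u(S)$. The first context has the probes $\alpha_S=(S,z)$ for all subsets $S$. The second has the probes $\beta_r=(\{y\},x_r)$ for $1\le r\le m$. The other rules, for all $r$ and $S$, are
\begin{align*}
C_1^u:&\quad y,\ \{\ok(\alpha_{S'})\mid u(S')\le r\}\Rightarrow x_r;\\
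C_2^w:&\quad S,\ \ok(\beta_1),\dots,\ok(\beta_{w(S)-1})\Rightarrow z;\qquad \ok(\beta_1),\dots,\ok(\beta_m)\Rightarrow g.
\end{align*}
Let $X\subseteq\Gamma(X)$. From $X\cup\{v_{\alpha_S}\}$ the atom $y$ is not derivable, so the derivable atoms $x_j$ are exactly those of $S$. From $X\cup\{v_{\beta_r}\}$ the atom $y$ is derivable, and $x_r$ can be derived only by its displayed rule. Lemma~\ref{lem:probe} and the monotonicity condition on $w$ now give:
\begin{itemize}
\item if $\ok(\alpha_S)\in\Phi(X)$, then $\ok(\beta_r)\in X$ for all $r<w(S)$;
\item if $\ok(\beta_r)\in\Phi(X)$, then $\ok(\alpha_S)\in X$ for all $S$ with $u(S)\le r$.
\end{itemize}
For $X=G$ both implications are equivalences. If $u=w$, induction on $r$ puts every $\ok(\beta_r)$ in $G$, so $g$ is skeptically entailed. If $u\neq w$, then after exchanging them if necessary, there is an $S$ with $r=u(S)<w(S)$. Each of $\ok(\alpha_S)$ and $\ok(\beta_r)$ can be in $X_{t+1}$ only if the other is in $X_t$. So neither is in $G$, and $g$ is not skeptically entailed.

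It remains to count $\mathcal U$. By Chebyshev's inequality, at least $\frac34 2^m$ sets $S$ have size within $\sqrt m$ of $m/2$. There are at most $2\sqrt m+1$ such sizes. Assign to them disjoint intervals of $\lfloor m/(2\sqrt m+1)\rfloor$ values in $\{1,\dots,m\}$, with lower intervals for larger sizes. Give all smaller sets the value $m$ and all larger sets the value $1$. Every choice of values from the assigned intervals defines a member of $\mathcal U$. Hence
\[
\log|\mathcal U|\ge\tfrac34\,2^m\log\Bigl\lfloor\frac m{2\sqrt m+1}\Bigr\rfloor=\Omega(2^k\log k).\qedhere
\]
\end{proof}

\subsection{Deciding Entailment}

Finally, suppose that no ledger is supplied. The contexts follow a deterministic protocol, writing bits on a common board, until the board shows whether the goal is entailed. We count the bits written in the worst case by the best protocol.

\begin{proposition}\label{pro:decsk}
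Over all systems with an interface of size $k$, deciding skeptical entailment takes $\Theta(2^k\log k)$ bits.
\end{proposition}

\begin{proof}
The accepting transcripts of a protocol are the messages of a proof method, so the lower bound follows from Proposition~\ref{pro:lower}.

Our protocol runs in phases and keeps two public sets of queries $T^+$ and $T^-$, initially empty. At the start of a phase, each $C_i$ privately computes the least sets $N_i,O_i\subseteq\V_i$ such that, for $v\in\V_i$,
\begin{itemize}
\item $v\in O_i$ if some objection to $v$ is contained in $N_i\cup T^+$;
\item $v\in N_i$ if every objection to $v$ meets $O_i\cup T^-$.
\end{itemize}
Put $X=\bigcup_iN_i$ and $Y=\V\setminus\bigcup_iO_i$. For $r=1,\dots,k$, each context with $I_i\neq\emptyset$ announces which of the queries addressed to it have $d_X\le r$, and which have $d_Y\le r$. It can compute this from $N_i$, $O_i$ and the announcements for $r-1$. Then $T^+$ becomes the set of queries in $X^*$, and $T^-$ the set of queries outside $Y^*$. The protocol stops when a phase changes neither set.

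\emph{Correctness.} From phase to phase, $T^+$, $T^-$ and $X$ grow, while $Y$ shrinks. Suppose that $T^+\subseteq G^*$ and $T^-\cap\Gamma(G)^*=\emptyset$. By Lemma~\ref{lem:query}(2), the sets $G\cap\V_i$ and $D(G)\cap\V_i$ satisfy the conditions on $N_i$ and $O_i$. Hence $X\subseteq G$ and $Y\supseteq\Gamma(G)$, and the supposition holds again in the next phase. For the least sets $N_i$ and $O_i$, the two conditions are equivalences. In the last phase they say that $Y=\Gamma(X)$ and $X=\Gamma(Y)$. So $X=G$, and $g$ is entailed iff $(\vdash g)\in T^+$.

\emph{Cost.} The sets $N_i$ and $O_i$ with $i\ge2$ depend only on the light queries in $T^+$ and $T^-$, and they determine the heavy queries in $X^*$ and $Y^*$. So if a phase adds no light query, the next phase adds no heavy one. There are therefore $O(\ell)$ phases and at most $K=O(k^2\ell)$ announcements.

For heavy queries only the values $r\le\delta$ are needed. This leaves at most $M=\delta^22^{k-\delta}+k\ell$ pairs $(q,r)$. Let each announcement list only the changes since the previous phase, where initially $d_X(q)\le r$ counts as false and $d_Y(q)\le r$ as true. Each of these statements changes at most once, so the lists have total length at most $2M$.

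A list of $s$ pairs can be written with $O(k)+s\log(eM/s)$ bits, by giving $s$ and an index among the $\binom Ms$ subsets. The second term is at most $s\log(eK)$ if $s\ge M/K$. Since it increases with $s$, it is at most $(M/K)\log(eK)$ otherwise. The total is thus $O(kK+M\log K)$. By \eqref{eq:light} we have $\log K=O(\delta+\log k)$ and $kK=O(k^52^{k/2})$, so the total is $O(2^k\log k)$.
\end{proof}

For credulous entailment, finding a proof costs exponentially more than checking it.

\begin{proposition}\label{pro:deccr}
For an interface of size $k$, deciding credulous entailment takes $2^{\Theta(k)}$ bits over acyclic systems, $2^{\Theta(k\log k)}$ bits over feedback-free systems, and $2^{\Theta(2^k/\sqrt k)}$ bits over all systems.
\end{proposition}

\begin{proof}
For the upper bounds, go through the messages of Proposition~\ref{pro:upper}. For each of them, the at most $k$ contexts with $I_i\ne\emptyset$ write the results of their tests.

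For the lower bounds we use the fact that two parties holding subsets $\mathcal U_1,\mathcal U_2$ of a finite set $\mathcal U$ need at least $|\mathcal U|$ bits to decide deterministically whether the subsets intersect \cite{Kushilevitz1997}. Take $\mathcal U$ from construction (a), (b) or (c), respectively.

The context $C_i$ keeps its probes, if it has any. For each $u\in\mathcal U_i$ it gets a fresh atom $n_{i,u}$ and all the other rules of $C_i^u$, with the \emph{guard} $\dneg n_{i,u}$ added to their bodies. It also gets the rules $\dneg n_{i,u}\to n_{i,u'}$ for distinct $u,u'\in\mathcal U_i$. With the standard strategies, the system stays in its class and has the same interface.

A complete set contains at most one guard of each context, since one guard defeats all the others. Conversely, a set consisting of one guard from each context is admissible, so it extends to a complete set. If a complete $X$ contains the guards of $u\in\mathcal U_1$ and $w\in\mathcal U_2$, then the usable guarded rules are those of $(C_1^u,C_2^w)$. The earlier analysis then gives $g\in\Cn(X)$ iff $u=w$. If $X$ contains no guard of some context, then $g\notin\Cn(X)$. So $g$ is credulously entailed iff $\mathcal U_1\cap\mathcal U_2\ne\emptyset$.
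\end{proof}

In particular, even in acyclic systems, no deterministic procedure can decide credulous entailment by exchanging polynomially many (in $k$) acceptance queries about interface literals.

\section{Conclusion}

We have given skeptical and credulous argument games that are sound and complete for the conflict resolution based complete semantics in all multi-context systems. This settles the case left open in \cite{Frtus2014} and corrects the acyclic case. The contexts share only a ledger of claims about interface literals. Its worst-case size is optimal up to a constant factor for acyclic, feedback-free and arbitrary systems.

Our bounds count communication as a function of the interface. They do not bound local running time, and the exponential lower bounds use programs of at least exponential size in $k$. The exact cost of deciding skeptical entailment in feedback-free systems remains open.

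\end{document}
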